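# Global Speedup of Policy Iteration over Value Iteration: Bounds for the Exact and Optimistic Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the convergence rate of exact and optimistic policy iteration for Markovian decision problems whose Bellman mapping is a weighted sup-norm contraction of modulus $\alpha$. The classical global bounds give these methods only the rate $\alpha$ of value iteration, regardless of the number $m$ of evaluation steps per policy improvement. We show that for a fixed number $n$ of states and arbitrary control sets, the optimistic method, started from above, reduces the error by a factor $\epsilon$ within $O\big((1+\ln^n m+\ln(1/\epsilon))/(1-\alpha^m)\big)$ improvements. Exact policy iteration needs $O\big(1+\ln^n\frac1{1-\alpha}+\ln(1/\epsilon)\big)$ improvements, and we prove that the exponent $n$ cannot be reduced. More generally, its worst-case iteration count is subpolynomial in $1/(1-\alpha)$ if and only if $n=o\big(\ln\frac1{1-\alpha}\big)$. The upper bounds extend to arbitrary initial conditions, and to infinite state spaces, with $n$ replaced by an approximate nonnegative rank of the transition probabilities.

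## 1. INTRODUCTION

Policy iteration (PI) is preferred to value iteration (VI) because evaluating a policy is expected to save policy improvements, which require a minimization over all controls. In optimistic (or "modified") PI, each improvement is followed by $m$ evaluation steps, and one hopes that an iteration is worth about $m$ iterations of VI. This paper asks to what extent this can be guaranteed.

The contraction theory of Denardo [Den67], developed for weighted sup-norms by Bertsekas [Ber12], gives no such guarantee. Extending Rothblum [Rot79], Section 6.1 of [Ber12] shows that the $k$th iterate exceeds the optimal cost by at most a multiple of $(k+1)\alpha^k$, where $\alpha$ is the contraction modulus. This does not improve with $m$. For exact PI, Section 5 of [Ber12] likewise obtains the rate $\alpha$ of VI. Faster rates are known asymptotically or under regularity conditions. Puterman and Shin [PuS78] obtain the asymptotic rate $\alpha^m$ when the transition matrices of the generated policies converge to that of an optimal policy. The interpretation of PI as Newton's method gives superlinear convergence near the solution [PuB79], [SaR04], [GZL22]. These results do not say how long it takes to reach the fast regime.

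A second line of work counts iterations of exact PI for finite control sets. The bounds of Ye [Ye11], Hansen, Miltersen, and Zwick [HMZ13], and Scherrer [Sch16] grow slightly faster than $1/(1-\alpha)$. The bound of Mansour and Singh [MaS99] is independent of $\alpha$, but is close to the number of policies. Other bounds independent of $\alpha$ hold under recurrence assumptions [AkG13], [Sch16]. Exponential lower bounds in the number of states are given in [Fea10], [HDJ12], [ZhY26]. Ashutosh et al. [ACD20] remark on the absence of lower bounds in terms of the discount factor.

We obtain three results. The first (Prop. 3.1) is a global bound for optimistic PI that is proportional to $1/(1-\alpha^m)$ rather than $1/(1-\alpha)$. For a fixed number of states, the remaining factor is polylogarithmic in $m$, and is independent of the costs, the transition probabilities, and the number of controls. To our knowledge, this is the first bound of this generality that improves with $m$. The second (Prop. 3.2) concerns finite termination of exact PI. It replaces the factor $\frac1{1-\alpha}\ln\frac1{1-\alpha}$ of [Sch16] by one that, for a fixed number of states, is polylogarithmic in $1/(1-\alpha)$. The third (Prop. 4.1) is a lower bound, which determines the power of the logarithm and the number of states at which polynomial dependence on $1/(1-\alpha)$ sets in.

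The upper bounds rest on a packing argument. If the method is slow, each new policy must visit some state much more often than any given policy of the sufficiently distant past. On a logarithmic scale there is room for only a limited number of such policies. Visit frequencies are also central in [Ye11], [PoY15], and [Sch16]. For one state and exact PI, our argument is closely related to Radzik's analysis of Newton's method [Rad92].

## 2. A LINEAR WEIGHTED SUP-NORM CONTRACTION MODEL

We use the notation of [Ber12]. Let $X$ be a finite or countable set of states, and let $U(x)$ be an arbitrary nonempty set of controls at $x$. Given a positive function $v$ on $X$, let $B(X)$ be the space of functions with finite norm $\|J\|=\sup_x|J(x)|/v(x)$. For a mapping $H$ and a policy $\mu$, define
$$(T_\mu J)(x)=H\big(x,\mu(x),J\big),\qquad (TJ)(x)=\min_{u\in U(x)}H(x,u,J).$$
We assume that the minimum is attained for all $x$ and all $J\in B(X)$.

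Optimistic PI starts from some $J_0\in B(X)$ and generates
$$T_{\mu^k}J_k=TJ_k,\qquad J_{k+1}=T_{\mu^k}^{m_k}J_k,\qquad k=0,1,\ldots \tag{2.1}$$
Ties are broken arbitrarily. We allow $m_k=\infty$, in which case $J_{k+1}$ is the fixed point $J_{\mu^k}$ of $T_{\mu^k}$. Thus $m_k\equiv1$ gives VI, and $m_k\equiv\infty$ gives exact PI.

Monotonicity and contraction alone imply no speedup, even with a single state.

**Example 2.1 (A Minimax Problem Where Evaluation Is Useless)**

Let $U=[0,1]$, let $f(u)=\alpha u-\eta u^2$ with $0<\eta<\alpha/2$, and let
$$H(u,J)=f(u)+f'(u)\max\{J-u,0\}.$$
This is a monotone contraction of modulus $\alpha$, and the fixed point of $T$ is $0$. Since $f$ is increasing and strictly concave, the unique minimizing control at $J\in[0,1]$ is $u=J$. For this control, $H(u,J)=H\big(u,f(J)\big)=f(J)$. Hence from $J_0=1$ we have $J_{k+1}=f(J_k)\ge(\alpha-\eta)J_k$, whatever $m_k$ is.

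We therefore consider mappings that are affine in $J$.

**Assumption 2.1: (Linear Contraction)** We have
$$H(x,u,J)=g(x,u)+\sum_{y\in X}p_{xy}(u)J(y),$$
where $g(x,u)/v(x)$ is bounded, $p_{xy}(u)\ge0$, and for some $\alpha\in(0,1)$,
$$\sum_{y\in X}p_{xy}(u)v(y)\le\alpha v(x),\qquad\forall\ x\in X,\ u\in U(x).$$

This covers discounted and semi-Markov problems, and stochastic shortest path problems in which all policies are proper ([Ber12], Prop. 7.1). The mappings $T_\mu$ and $T$ are monotone contractions of modulus $\alpha$. Their fixed points satisfy $J^*\le J_\mu$, with equality for some policy $\mu^*$ ([Ber12], Props. 2.1 and 2.2).

Our bounds depend on the state space only through the parameters $d$ and $\kappa$ of the next assumption.

**Assumption 2.2: (Approximate Rank)** There are a scalar $\kappa\ge1$, nonnegative functions $\psi_1,\ldots,\psi_d$ with $\sum_y\psi_i(y)v(y)=1$, and scalars $\phi_i(x,u)\ge0$, such that for all $x,u,y$,
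$$\sum_{i=1}^d\phi_i(x,u)\psi_i(y)\le p_{xy}(u)\le\kappa\sum_{i=1}^d\phi_i(x,u)\psi_i(y). \tag{2.2}$$

**Example 2.2 (Finite State Spaces)**

Every problem with $n$ states satisfies Assumption 2.2 with $d=n$ and $\kappa=1$: let $\psi_i$ be concentrated at state $i$.

**Example 2.3 (Observed Disturbances)**

Let $v\equiv1$. Let the state be a pair $(i,w)$, where $i\in\{1,\ldots,d\}$ and $w$ is a disturbance observed before the control is chosen. If at each stage $w$ is drawn from a distribution that depends only on $i$, the assumption holds with $\kappa=1$.

**Example 2.4 (Weakly Coupled Clusters)**

Let $v\equiv1$, and partition $X$ into clusters $X_1,\ldots,X_d$. Suppose that for every $(x,u)$, the distribution of the next state, conditioned on lying in $X_i$, is between $\psi_i/c$ and $c\psi_i$ for a fixed distribution $\psi_i$ on $X_i$. Then the assumption holds with $\kappa=c^2$. The probabilities of moving between clusters may depend on the control, and may be arbitrarily small or zero.

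## 3. CONVERGENCE RATE OF OPTIMISTIC POLICY ITERATION

Fix $m\in\{1,2,\ldots,\infty\}$, with the convention $\alpha^\infty=0$. Define the effective number of evaluation steps
$$\bar m=\frac{1-\alpha^m}{1-\alpha}\le\min\Big\{m,\frac1{1-\alpha}\Big\},$$
and for $\epsilon\in(0,1]$ let
$$\bar k(\epsilon)=\frac{3\kappa^2d\exp(d)}{1-\alpha^m}\left[2+\ln\frac{\bar m}{\epsilon}+\Big(\frac{4\ln(d\bar m)}{d}\Big)^d\right]. \tag{3.1}$$

**Proposition 3.1: (Global Rate of Optimistic PI)** Let Assumptions 2.1 and 2.2 hold, and let $\{J_k\}$ be generated by the algorithm (2.1) with $m_k\ge m$ for all $k$. Then
$$\|J_k-J^*\|\le\epsilon\|J_0-J^*\|$$
in each of the following cases:

(a) $TJ_0\le J_0$ and $k>\bar k(\epsilon)$.

(b) $J_0\in B(X)$ is arbitrary and $k>2\bar k\big(\epsilon(1-\alpha)/6\big)$.

To interpret part (a), fix $d$ and $\kappa$, and let $m_k\equiv m$ with $2\le m\le1/(1-\alpha)$. Then $1-\alpha^m\ge m(1-\alpha)/2$, so the total number of evaluation steps is
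$$O\Big(\frac{\ln^dm+\ln(1/\epsilon)}{1-\alpha}\Big).$$
Apart from the term $\ln^d m$, this is the order of the number of steps needed to evaluate one fixed policy. Only one step in $m$ involves a minimization over the controls.

The proof is divided into four lemmas. Replacing $J$, $g$, $p_{xy}$, $\phi_i$, $\psi_i$ by $J/v$, $g/v(x)$, $p_{xy}v(y)/v(x)$, $\phi_i/v(x)$, $\psi_iv$, we may assume that $v$ is the unit function $e$. Let $P_\mu$ be the matrix with entries $p_{xy}(\mu(x))$, and write
$$P_k=P_{\mu^k},\qquad r_k=J_k-TJ_k.$$
The iteration (2.1) then takes the form
$$J_{k+1}=J_k-\sum_{0\le t<m_k}P_k^tr_k. \tag{3.2}$$
Parts (a) and (b) of the first lemma are variants of estimates in [Rot79] and [Ber12].

**Lemma 3.1:** Let $TJ_0\le J_0+\delta e$ with $\delta\ge0$. Then:

(a) $r_k\ge-\alpha^{mk}\delta e$ for all $k\ge1$.

(b) $\|J_k-J^*\|\le\|(TJ_j-J^*)^+\|+\delta/(1-\alpha)$ for all $j<k$.

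(c) $J_j-J_k\le(I-P_k)^{-1}(r_j+\delta e)$ for all $j,k$.

**Proof:** (a) Let $\delta_0=\delta$ and $\delta_{k+1}=\alpha^{m_k}\delta_k$. We have
$$r_{k+1}\ge J_{k+1}-T_{\mu^k}J_{k+1}=P_k^{m_k}r_k,$$
so by induction $r_k\ge-\delta_ke$.

(b) On one side,
$$J_k-J^*\ge J_k-J_{\mu^k}=(I-P_k)^{-1}r_k\ge-\frac{\delta}{1-\alpha}e.$$
On the other side, Eq. (3.2) gives for every $i$,
$$J_{i+1}=TJ_i-\sum_{1\le t<m_i}P_i^tr_i\le TJ_i+\frac{\delta_i-\delta_{i+1}}{1-\alpha}e.$$
We apply this for $i=j,\ldots,k-1$, together with $\|(TJ-J^*)^+\|\le\|(J-J^*)^+\|$. The error terms telescope.

(c) Since $T_{\mu^k}J_j\ge TJ_j$ and $T_{\mu^k}J_k=TJ_k$,
$$(I-P_k)(J_j-J_k)=(J_j-T_{\mu^k}J_j)-r_k\le r_j+\delta e.$$
The result follows because $(I-P_k)^{-1}$ is nonnegative. **Q.E.D.**

We view $\psi_1,\ldots,\psi_d$ as row vectors, and define the visit frequencies
$$q_\mu^\ell=\sum_{0\le t<\ell}\nu P_\mu^t,\qquad\text{where }\nu=\psi_1+\cdots+\psi_d.$$

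**Lemma 3.2:** Let $L=\ln(d\bar m)$. There are vectors $y_\mu\in[0,L]^d$ such that for all policies $\mu,\mu'$ and all nonnegative $r\in B(X)$,
$$q_{\mu'}^\infty r\le\frac{\kappa^2d}{1-\alpha^m}\exp\Big(\max_i\big(y_{\mu'}(i)-y_\mu(i)\big)\Big)\,q_\mu^mr. \tag{3.3}$$

**Proof:** Summing the left side of Eq. (2.2) over $y$ gives $\sum_i\phi_i(x,u)\le\alpha$. The total mass of $\nu P_\mu^t$ is at most $d\alpha^t$. Hence
$$\xi_\mu(i)=1+\sum_xq_\mu^{m-1}(x)\phi_i\big(x,\mu(x)\big)$$
lies in $[1,d\bar m]$. We set $y_\mu(i)=\ln\xi_\mu(i)$. From $q_\mu^m=\nu+q_\mu^{m-1}P_\mu$ and Eq. (2.2),
$$\sum_i\xi_\mu(i)\psi_i\le q_\mu^m\le\kappa\sum_i\xi_\mu(i)\psi_i.$$
Therefore
$$q_{\mu'}^m\le\kappa\max_i\frac{\xi_{\mu'}(i)}{\xi_\mu(i)}\,q_\mu^m. \tag{3.4}$$
This proves the lemma if $m=\infty$.

Let $m$ be finite. Each row of $P_{\mu'}$ is at most $\kappa\alpha\nu$, so $\nu P_{\mu'}^t\le\kappa d\alpha^t\nu$ for all $t\ge0$. Thus
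$$q_{\mu'}^\infty=\sum_{j\ge0}\nu P_{\mu'}^{jm}\sum_{0\le t<m}P_{\mu'}^t\le\frac{\kappa d}{1-\alpha^m}\,q_{\mu'}^m.$$
Combining this with Eq. (3.4), we obtain Eq. (3.3). **Q.E.D.**

The next lemma is the packing argument.

**Lemma 3.3:** Let $a_0,\ldots,a_{N-1}$ be scalars with $a_j\ge a>0$ and $\sum_ja_j\le A$. Let $y_0,\ldots,y_{N-1}\in[0,L]^d$ and $C\ge1$ satisfy
$$a_j+\cdots+a_{k-1}\le Ca_j\exp\Big(\max_i\big(y_k(i)-y_j(i)\big)\Big),\qquad 0\le j<k<N. \tag{3.5}$$
Then, with $W=\lceil C\exp(d)\rceil$ and $\Lambda=\max\{0,\ln(A/(Wa))\}$,
$$N\le W\big(2+\Lambda+(4L/d)^d\big).$$

**Proof:** We may assume that $N'=N-W$ is positive. For $0\le j<N'$ let
$$s_j=\ln\frac{a_j+\cdots+a_{j+W-1}}{Ca_j}.$$
By Eq. (3.5), for each $k$ with $j+W\le k<N$ there is a coordinate $i$ with $y_k(i)\ge y_j(i)+s_j$. In particular, $s_j\le L$.

Consider the cubes $y_j+[0,s_j)^d$ for those $j$ with $s_j>0$. They lie in $[0,2L]^d$, and two of them are disjoint if their indices differ by at least $W$. Adding volumes within each residue class modulo $W$, we obtain
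$$\sum_j(s_j^+)^d\le W(2L)^d.$$
Since $s\le\frac d2+\frac d2(2s^+/d)^d$ for every real $s$, it follows that
$$\sum_js_j\le\frac d2\Big(N'+W(4L/d)^d\Big). \tag{3.6}$$

We now bound this sum from below. By the arithmetic-geometric mean inequality and $W\ge C\exp(d)$,
$$s_j\ge d+\frac1W\sum_{t=1}^{W-1}\ln\frac{a_{j+t}}{a_j}.$$
For fixed $t$, the sum over $j$ telescopes. Since $a_0\cdots a_{t-1}\le(A/t)^t$ and $t\ln(W/t)\le W/2$,
$$\sum_{j=0}^{N'-1}\ln\frac{a_{j+t}}{a_j}=\sum_{i=0}^{t-1}\ln\frac{a_{N'+i}}{a_i}\ge-t\ln\frac{A}{ta}\ge-t\Lambda-\frac W2.$$
Hence $\sum_js_j\ge N'd-W(\Lambda+1)/2$. Comparison with Eq. (3.6) gives
$$N'\le W\Big(\frac{\Lambda+1}{d}+(4L/d)^d\Big),$$
which implies the result. **Q.E.D.**

**Lemma 3.4:** Let $TJ_0\le J_0+\delta e$ with $\delta\ge0$. Then for all $k>\bar k(\epsilon)$,
$$\|J_k-J^*\|\le\epsilon\|J_0-J^*\|+\frac{3\kappa d\delta}{(1-\alpha)^2}.$$

**Proof:** We may assume that $\Delta=\|J_0-J^*\|$ is positive. Let
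$$\tilde r_j=r_j+\delta e\ge0,\qquad a_j=q_{\mu^j}^m\tilde r_j,\qquad a=\frac{(1-\alpha)\epsilon\Delta}{\kappa}+\frac{2d\delta}{1-\alpha}.$$
We first show that $a_j<a$ for some $j\le\bar k(\epsilon)$.

Suppose that $a_j\ge a$ for all $j<N$. For these $j$, Eq. (3.2) gives
$$\nu(J_j-J_{j+1})=q_{\mu^j}^{m_j}(\tilde r_j-\delta e)\ge a_j-\frac{d\delta}{1-\alpha}\ge\frac{a_j}2.$$
Using Lemma 3.1(c), we obtain for $j<k<N$,
$$a_j+\cdots+a_{k-1}\le2\nu(J_j-J_k)\le2q_{\mu^k}^\infty\tilde r_j.$$
By Lemma 3.2, Eq. (3.5) holds with $y_j=y_{\mu^j}$ and $C=2\kappa^2d/(1-\alpha^m)$. Since $J_N\ge J^*-\delta e/(1-\alpha)$, as shown in the proof of Lemma 3.1(b), we also have
$$\sum_{j<N}a_j\le2\nu(J_0-J_N)\le A,\qquad\text{where }A=2d\Delta+\frac{2d\delta}{1-\alpha}.$$
A term-by-term comparison gives $A/a\le2d\kappa/((1-\alpha)\epsilon)$, so $A/(Wa)\le\bar m/\epsilon$. Moreover $W\le\frac32C\exp(d)$. Lemma 3.3 therefore yields $N\le\bar k(\epsilon)$, as required.

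Now let $j\le\bar k(\epsilon)$ satisfy $a_j<a$. For an optimal policy $\mu^*$,
$$J_j-J^*=(I-P_{\mu^*})^{-1}(J_j-T_{\mu^*}J_j)\le(I-P_{\mu^*})^{-1}\tilde r_j.$$
Each row of $P_{\mu^*}$ is at most $\kappa\nu$, and $\nu\tilde r_j\le a_j$. Hence
$$TJ_j-J^*\le P_{\mu^*}(J_j-J^*)\le(I-P_{\mu^*})^{-1}P_{\mu^*}\tilde r_j\le\frac{\kappa a}{1-\alpha}e.$$
The result follows from Lemma 3.1(b) and the definition of $a$. **Q.E.D.**

**Proof of Prop. 3.1:** Part (a) is Lemma 3.4 with $\delta=0$.

For part (b), let $\Delta=\|J_0-J^*\|$, so that $TJ_0\le J_0+2\Delta e$. Set
$$\epsilon'=\frac{\epsilon(1-\alpha)}6,\qquad k_0=\left\lceil\frac1{1-\alpha^m}\ln\frac{12\kappa d}{\epsilon(1-\alpha)^2}\right\rceil.$$
Since $\alpha^{mk_0}\le\exp\big(-k_0(1-\alpha^m)\big)$, parts (a) and (b) of Lemma 3.1 give
$$TJ_{k_0}\le J_{k_0}+\frac{\epsilon(1-\alpha)^2\Delta}{6\kappa d}e,\qquad\|J_{k_0}-J^*\|\le\frac{3\Delta}{1-\alpha}.$$
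We apply Lemma 3.4 with starting function $J_{k_0}$ and accuracy $\epsilon'$. This gives $\|J_k-J^*\|\le\epsilon\Delta$ for $k>k_0+\bar k(\epsilon')$. Finally,
$$k_0\le\frac{1+\ln(\kappa d)+2\ln(1/\epsilon')}{1-\alpha^m}\le\bar k(\epsilon').$$
**Q.E.D.**

### 3.1 Exact Policy Iteration

When $m=\infty$, the bound (3.1) depends on $\alpha$ only through $\ln\frac1{1-\alpha}$. For finite problems we can combine it with the control elimination argument of [Ye11], [HMZ13], and [Sch16].

**Proposition 3.2: (Finite Termination of Exact PI)** Let Assumptions 2.1 and 2.2 hold, and let the number $Z$ of state-control pairs be finite. Then exact PI, started from the cost function of any policy, obtains $J^*$ within
$$Z\kappa^2\Big(160+\frac{80}{d}\ln\frac1{1-\alpha}\Big)^d$$
iterations.

**Proof:** For a policy $\mu$, let $c_\mu=T_\mu J^*-J^*\ge0$. Since $J_\mu-J^*=(I-P_\mu)^{-1}c_\mu$,
$$\|c_\mu\|\le\|J_\mu-J^*\|\le\frac{\|c_\mu\|}{1-\alpha}.$$
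Suppose that the current iterate is $J_\mu\ne J^*$, and let $x$ be a state where $c_\mu$ attains its norm. By Prop. 3.1(a), every iterate $J_{\mu'}$ obtained more than $\bar k((1-\alpha)/2)$ iterations later satisfies $\|c_{\mu'}\|\le\|c_\mu\|/2$. Hence $\mu'(x)\ne\mu(x)$, so the pair $(x,\mu(x))$ is eliminated permanently. This can happen at most $Z$ times.

With $\lambda=2+\frac1d\ln\frac1{1-\alpha}$, the bracket in Eq. (3.1) is at most $2(4\lambda)^d$. Each elimination thus takes at most $7\kappa^2d\exp(d)(4\lambda)^d\le\kappa^2(80\lambda)^d$ iterations. **Q.E.D.**

The corresponding bound of [Sch16] is $O\big(\frac Z{1-\alpha}\ln\frac1{1-\alpha}\big)$. In Examples 2.3 and 2.4 with $d$ and $\kappa$ fixed, Prop. 3.2 gives an iteration count that is polynomial in $Z$ and $\ln\frac1{1-\alpha}$, for any finite number of states.

## 4. LOWER BOUNDS

Let $k^*(n,\alpha,m)$ be the smallest $k$ such that
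$$\|J_k-J^*\|\le\tfrac12\|J_0-J^*\|$$
for every $n$-state problem satisfying Assumption 2.1 with the given $\alpha$, and every run of the algorithm (2.1) with $m_k\equiv m$ and $TJ_0\le J_0$.

**Proposition 4.1: (Worst-Case Number of Iterations)** Let $n\ge2$ and $\lambda=2+(\ln\bar m)/n$. Then
$$\max\left\{\frac1{2(1-\alpha^m)},\ \Big(\frac{\lambda}{1000\ln\lambda}\Big)^n\right\}\le k^*(n,\alpha,m)\le\frac{(80\lambda)^n}{1-\alpha^m}. \tag{4.1}$$

For exact PI the denominator $1-\alpha^m$ equals 1, and there are two consequences as $\alpha\to1$. First, for fixed $n\ge2$,
$$k^*(n,\alpha,\infty)=\Big(\ln\frac1{1-\alpha}\Big)^{n+o(1)}.$$
Second, if $n$ varies with $\alpha$, then $k^*(n,\alpha,\infty)=(1-\alpha)^{-o(1)}$ if and only if $n=o\big(\ln\frac1{1-\alpha}\big)$. The "if" part follows from the upper bound. For the converse, note that $k^*$ is nondecreasing in $n$, since isolated cost-free states may be added. With $\lfloor c\ln\frac1{1-\alpha}\rfloor$ states, for any sufficiently small $c>0$, the lower bound is a positive power of $1/(1-\alpha)$.

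As in the constructions of Friedmann [Fri09] and Fearnley [Fea10], we force PI to simulate a counter. Our counter has a large base $K$ and uses essentially one state per digit. A digit is held back by offering it a small improvement at each iteration. Its large improvements are made to look smaller still by adding self-transitions, as in the data transformation of Schweitzer [Sch71].

### 4.1 Construction of the Counter

Fix integers $K,h\ge2$, and let
$$M=400K^4,\quad\eta_i=M^{-i},\quad w=\frac1{24K^3},\quad R=M^{3h},\quad\gamma=\frac{32}R,\quad\beta=R^{-K-1}.$$

*Counter values.* List the nodes of the complete $K$-ary tree of depth $h$ in preorder as $0,1,\ldots,S$, where $0$ is the root. Note that $S>K^h$. A node $t$ of depth $j$ is a word of length $j$ over $\{0,\ldots,K-1\}$. We pad it with the symbol $K$ to obtain $b_t\in\{0,\ldots,K\}^h$. For $K=h=2$, the list is $22,02,00,01,12,10,11$.

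The successor of $b_t$ is obtained as follows:

- If $t$ has depth $j<h$, position $j+1$ changes from $K$ to $0$.
- If $t<S$ is a leaf, 1 is added to positions $i,\ldots,h$, where $i$ is the last position with $b_t(i)<K-1$.

In particular, if $t\ge1$ has depth $j$, the first position where $b_t$ and $b_{t-1}$ differ is $j$.

*States.* There are *digit states* $1,\ldots,h$. We divide them into $\lceil h/K\rceil$ consecutive groups of size at most $K$, the last of which has size $\min\{K,h\}$. To each group except the last we add one *auxiliary state*. For a digit $i$, let $\rho(i)$ be the auxiliary state of its group, or $h$ if $i$ is in the last group. Define
$$z_t(i)=\eta_ib_t(i)\ \text{ for digit states},\qquad z_t(x)=0\ \text{ for auxiliary states}.$$

For a state $x$ and a digit $i$ whose groups are $\ell$ places apart, let $w_{xi}=2^{-\ell}w$. Then $\sum_iw_{xi}\le3Kw$. Define
$$Q_x(J)=\sum_{i<h}\frac{w_{xi}}{\eta_i}\big(J(i)-J(\rho(i))\big)^2,\qquad F_x(J)=2K\sum_{i<h}w_{xi}\big(J(i)+J(\rho(i))\big).$$
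These functions depend on $x$ only through its group. Moreover, $Q_x$ is unchanged when a function that is constant on each group is added to $J$.

*Controls.* Every state has the controls $0,1,\ldots,S$. Let $G(x,0,J)=-1$, and for $s\ge1$ let
$$G(x,s,J)=-z_s(x)+Q_x(J+z_{s-1})-Q_x(J)+F_x(J). \tag{4.2}$$
This is affine in $J$. In the difference of the two quadratics, the multiplier of $J(i)-J(\rho(i))$ has absolute value at most $2Kw_{xi}$. Hence the coefficients of $J$ in Eq. (4.2) are nonnegative, and their sum is at most $12K^2w\le1/2$.

We call a control $s\ge1$ *exceptional* at a digit state $x$ if node $s-1$ has depth less than $x-1$. In this case $b_{s-1}(x-1)=b_s(x)=K$. We assign ranks as follows:

- $\pi_0(x)=K+1$ for all $x$.
- For $s\ge1$, $\pi_s(x)=0$ if $x$ is auxiliary or $s$ is exceptional at $x$.
- In all other cases, $\pi_s(x)=b_s(x)$.

The mapping of the problem is
$$H(x,s,J)=\big(1-R^{-\pi_s(x)}\big)J(x)+R^{-\pi_s(x)}G(x,s,J). \tag{4.3}$$
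It satisfies Assumption 2.1 with $v=e$ and any $\alpha\in[1-\beta,1)$. It describes a stochastic shortest path problem in which all policies are proper. Equivalently, it describes an $\alpha$-discounted problem with one additional cost-free absorbing state.

### 4.2 Analysis of the Counter

Let $D_x(t,s)=Q_x(z_t-z_s)$.

**Lemma 4.1:** For each state $x$ there is a scalar $\gamma_x\in[\gamma,\eta_h]$ such that for all nodes $t\ne s$:

(a) If $b_t$ and $b_s$ agree in all positions before $j$, then $D_x(t,s)\le\eta_j$.

(b) If they differ only in position $h$, then $D_x(t,s)=\gamma_x\big(b_t(h)-b_s(h)\big)^2$. Otherwise $D_x(t,s)\ge K^2\gamma_x$. In particular, $D_x(t,s)\ge\gamma_x$.

(c) If $x$ is a digit state and they differ in a position $i<x$, then $D_x(t,s)\ge(K+2)\eta_x$.

**Proof:** Let $z=z_t-z_s$ and $\zeta_i=z(i)-z(\rho(i))$. In case (a) we have $|\zeta_i|\le2K\min\{\eta_i,\eta_j\}$. Hence $D_x(t,s)\le3Kw\cdot4K^2\eta_j\le\eta_j$.

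The identity in (b) holds with $\gamma_x=w_{xh}\eta_h^2\sum_i\eta_i^{-1}$, where the sum is over the digits $i<h$ of the last group. These include $h-1$, so
$$\frac{w_{xh}\eta_h}M\le\gamma_x\le\frac{2w_{xh}\eta_h}M\le\eta_h.$$
Since $w_{xh}\ge2^{-h}w$ and $w\ge32/M$, we obtain $\gamma_x\ge32\cdot2^{-h}M^{-h-2}\ge\gamma$.

If $b_t$ and $b_s$ differ in a position $i<h$, then $|\zeta_i|\ge\eta_i-K\eta_h\ge\eta_i/2$. For any digit $j>i$ we have $w_{xi}\eta_i\ge(M/2)^{j-i}w_{xj}\eta_j$, and therefore
$$D_x(t,s)\ge\frac{w_{xi}\eta_i}4\ge\frac M8w_{xj}\eta_j.$$
Taking $j=h$ completes part (b). Taking $j=x$ gives part (c), because $Mw/8\ge2K\ge K+2$. **Q.E.D.**

For $1\le t\le S$, let $\hat J_t$ be the cost function of the policy that uses control $t$ at every state. By Eq. (4.3), $\hat J_t(x)=G(x,t,\hat J_t)$. The calculation in Lemma 4.1(a) also gives $Q_x(z_{t-1})\le\eta_1$, so
$$\|\hat J_t\|\le2\max_x|G(x,t,0)|\le2(K+1)\eta_1\le10^{-3}. \tag{4.4}$$

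Let $A_t(x,s)=\hat J_t(x)-G(x,s,\hat J_t)$ be the unscaled improvement offered by control $s$. By Eq. (4.2), $\hat J_t+z_t$ is constant on each group. Hence for $s\ge1$,
$$A_t(x,s)=z_s(x)-z_t(x)+D_x(t,t-1)-D_x(t,s-1). \tag{4.5}$$
For $t<S$, it follows that
$$A_t(x,t+1)-A_t(x,s)=z_{t+1}(x)-z_s(x)+D_x(t,s-1). \tag{4.6}$$

**Lemma 4.2:** Let $1\le t<S$ and let $x$ be any state. Then $A_t(x,t+1)\ge\gamma$. Moreover, every control $s\ne t+1$ with $\pi_s(x)\le\pi_{t+1}(x)$ satisfies at least one of the following:

(i) $A_t(x,s)\le0$.

(ii) $\pi_s(x)=\pi_{t+1}(x)$ and $A_t(x,s)\le A_t(x,t+1)-\gamma$.

**Proof:** The rank condition excludes $s=0$. Since $s-1\ne t$, we have $D_x(t,s-1)\ge\gamma_x\ge\gamma$. Let $j$ be the depth of $t$. We distinguish three cases.

*Case 1: $x$ is auxiliary, or $x$ is a digit with $x>j+1$.* Then $\pi_{t+1}(x)=0$ and $z_{t+1}(x)=z_t(x)\ge z_s(x)$. Equation (4.5) gives $A_t(x,t+1)=D_x(t,t-1)\ge\gamma$, and Eq. (4.6) gives (ii).

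In the remaining cases $x$ is a digit with $x\le j+1$, so $t+1$ is not exceptional at $x$. If $s$ is not exceptional and has the same rank as $t+1$, then $z_s(x)=z_{t+1}(x)$, and Eq. (4.6) gives (ii). If $s$ is exceptional, then $b_{s-1}(x-1)=K\ne b_t(x-1)$, so by Lemma 4.1(c),
$$D_x(t,s-1)\ge(K+2)\eta_x. \tag{4.7}$$

*Case 2: $x=j+1$.* Then $b_t(x)=K$ and $b_{t+1}(x)=\pi_{t+1}(x)=0$. Since $b_t$ and $b_{t-1}$ differ in position $j<x$, Lemma 4.1(c) gives
$$A_t(x,t+1)=D_x(t,t-1)-K\eta_x\ge2\eta_x\ge\gamma.$$
No control has smaller rank than $t+1$. For exceptional $s$, Eqs. (4.6) and (4.7) give (ii).

*Case 3: $x\le j$.* Then $b_{t+1}(x)-b_t(x)$ is 0 or 1, so $A_t(x,t+1)\ge D_x(t,t-1)\ge\gamma$. By Lemma 4.1(a), $D_x(t,t-1)\le\eta_j\le\eta_x$. Thus Eq. (4.5) gives (i) if $s$ is exceptional, by Eq. (4.7). It also gives (i) if $b_s(x)<b_t(x)$.

The only possibility left is $b_s(x)=b_t(x)=b_{t+1}(x)-1$. Then $t$ is a leaf, the vectors $b_t$ and $b_{t-1}$ differ only in position $h$, and
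$$A_t(x,s)=D_x(t,t-1)-D_x(t,s-1).$$
If $b_t(h)>0$, then $D_x(t,t-1)=\gamma_x$, and (i) holds.

If $b_t(h)=0$, then $D_x(t,t-1)=K^2\gamma_x$. Since $K\ge2$, only position $h$ changes from $t$ to $t+1$. Hence $x=h$ and $b_s(h)=0$, so $s$ is a leaf and is the first child of $s-1$. Either $s=t$, or $b_{s-1}$ differs from $b_t$ in a position before $h$. In the first case $A_t(x,s)=0$, and in the second (i) follows from Lemma 4.1(b). **Q.E.D.**

**Lemma 4.3:** Let $m\ge\beta^{-2}$, and apply the algorithm (2.1) to the mapping (4.3) with $m_k\equiv m$ and $J_0=\hat J_1$. Then
$$\|J_k-J^*\|>\tfrac12\|J_0-J^*\|,\qquad k=0,\ldots,K^h.$$

**Proof:** Let $1\le t<S$. By Eq. (4.3),
$$\hat J_t(x)-H(x,s,\hat J_t)=R^{-\pi_s(x)}A_t(x,s).$$
Equations (4.4) and (4.5) give $A_t(x,s)\le2$ for all $s$, including $s=0$.

Write $\pi=\pi_{t+1}(x)$, so that $\pi\le K$. For $s=t+1$, the displayed quantity is at least $32R^{-\pi-1}$. For a control of larger rank it is at most $2R^{-\pi-1}$. All other controls are covered by Lemma 4.2. It follows that $t+1$ minimizes $H(x,\cdot,\hat J_t)$ with a margin of at least $30\beta$.

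Consequently, if $\|J-\hat J_t\|\le\beta$, the only policy $\mu$ with $T_\mu J=TJ$ uses $t+1$ at every state. By Eq. (4.4), $\|J-\hat J_{t+1}\|\le1$, so
$$\|T_\mu^mJ-\hat J_{t+1}\|\le(1-\beta)^m\le\frac1{m\beta}\le\beta.$$
By induction, $\|J_k-\hat J_{k+1}\|\le\beta$, and hence $\|J_k\|\le10^{-2}$, for all $k\le S-1$.

The policy that always uses control 0 has cost $-e$, so $\|J^*\|\ge1$. Since $S-1\ge K^h$, the result follows. **Q.E.D.**

**Proof of Prop. 4.1:** For the upper bound, we apply Prop. 3.1(a) with $d=n$, $\kappa=1$, and $\epsilon=1/2$. The bracket in Eq. (3.1) is at most $2(4\lambda)^n$, so
$$k^*\le\bar k(1/2)+1\le\frac{7n\exp(n)(4\lambda)^n}{1-\alpha^m}\le\frac{(80\lambda)^n}{1-\alpha^m}.$$

For the first lower bound, take a single policy with $TJ=\alpha J$, and $J_0=e$. The error after $k\ge1$ iterations is $\alpha^{mk}\ge1-k(1-\alpha^m)$.

For the second lower bound, let $K=\lfloor\lambda/(240\ln\lambda)\rfloor$. If $K<2$, the claimed bound is less than 1 and is trivial. Otherwise let $h=n-\lfloor n/(K+1)\rfloor\ge2$. The counter has $h+\lfloor(h-1)/K\rfloor\le n$ states. Since $400K^4\le K^{13}$,
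$$\ln\beta^{-2}=6h(K+1)\ln(400K^4)\le117\,nK\ln K\le\frac{n\lambda}2\le n(\lambda-2)=\ln\bar m.$$
Thus $m\ge\beta^{-2}$ and $\alpha\ge1-\beta$. Also $T\hat J_1\le\hat J_1$, since $\hat J_1$ is the cost function of a policy. Lemma 4.3 now gives
$$k^*\ge K^h\ge K^{n(1-1/K)}\ge(K/2)^n\ge\Big(\frac\lambda{1000\ln\lambda}\Big)^n.$$
**Q.E.D.**

## 5. CONCLUSIONS

We have shown that policy evaluation gives a global speedup over VI, which the monotonicity and contraction properties alone do not imply. When the number of states is fixed, or the parameters of Assumption 2.2 are fixed, optimistic PI halves its error in $1/(1-\alpha^m)$ iterations up to a polylogarithmic factor. For exact PI, the power of the logarithm is the number of states. Polynomial dependence on $1/(1-\alpha)$ first appears when this number is of order $\ln\frac1{1-\alpha}$.

Two gaps remain in Eq. (4.1). For exact PI, the bounds differ by a factor $(O(\ln\lambda))^n$. For $m$ much smaller than $1/(1-\alpha)$, we have shown that each of the two factors in the upper bound is essentially needed, but not that their product is. We also note that the problems of Section 4 have about $K^h$ controls per state. They establish the dependence on $n$, $\alpha$, and $m$, and do not give lower bounds in terms of the input length.
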